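# The Price of Rectangles: Sharp Bounds on the Information Lost in Ranking Mediation Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In high-dimensional mediation analysis, the optimal rejection region is a level set of the local false discovery rate (FDR), which depends on unknown densities. We ask how much can be lost by giving each p-value its own threshold instead, and we determine the worst case exactly. If some region has power β and false discovery odds γ, then some rectangle has power β and odds at most
$$\Big(1+\tfrac12\sqrt{1-\beta}\Big)\gamma+\tfrac14\Big(1+\sqrt{1-\beta}\Big)\theta\gamma^2,$$
where θ is the odds ratio between the two effect indicators. The bound is sharp for all β, γ and θ. For independent indicators, rectangles therefore match the oracle's power with at most 3/2 times its FDR. For chains of K independent links, the worst-case factor is $\log\min\{\log(e/\beta),K/\log K\}$ up to an absolute additive constant. At a fixed power, it stays bounded however long the chain is.

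## A Selection of the shape of the rejection region

We use the four-group model of Ding and Zhu [5]. Each candidate mediator has a pair of p-values $p=(p^{(1)},p^{(2)})$ with density
$$f(p)=\pi_{00}+\pi_{10}f_1(p^{(1)})+\pi_{01}f_2(p^{(2)})+\pi_{11}f_1(p^{(1)})f_2(p^{(2)}).\tag{A.1}$$
The first three terms form the composite null, and the last is the alternative $H_{11}$. We assume only that the proportions are positive and that $f_1,f_2$ are non-increasing densities on $(0,1)$. Their distribution functions are $F_1,F_2$.

The *power* of a region $S\subset[0,1]^2$ is $\mathbb P(p\in S\mid H_{11})$. Its global FDR and its *false discovery odds* are
$$\mathrm{gFDR}(S)=\mathbb P(\text{null}\mid p\in S),\qquad \gamma(S)=\frac{\mathrm{gFDR}(S)}{1-\mathrm{gFDR}(S)}.$$
Sublevel sets of the local FDR, called *oracle regions*, maximize power at a given gFDR [5, 7, 13]. AMDP [5] and the method of Roy and Zhang [12] try to estimate them.

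Many other procedures reject in a *rectangle* $R_t=[0,t_1]\times[0,t_2]$. JS-mixture [3], MOTCON [9] and one version of the joint mirror procedure [4] use squares. Bogomolov and Heller [1] and Zhao and Nguyen [14] allow unequal thresholds. A rectangle amounts to ranking by $\max(wp^{(1)},p^{(2)})$, so the ranking retains just one number $w$ from the whole model.

Appendix B of [5] shows in two scenarios that the regions of JS-mixture and DACT [10] differ from the oracle region, and attributes their lower power to information discarded in ranking. This suggests a quantitative question: **over all alternative densities, how much better can the oracle be than the best rectangle?**

The closest earlier comparisons that we know concern particular regimes. Chi [2] compares families of regions for multivariate p-values as the error level approaches its attainable limit. In animal breeding, Hazel and Lush [6] compare separate culling thresholds with a total score for normal traits. We know of no earlier bound on this loss that is uniform over the densities in (A.1).

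## B Sharp bounds for rectangular regions

### B.1 Two links

Define
$$\theta=\frac{\pi_{00}\pi_{11}}{\pi_{01}\pi_{10}},\qquad r=\sqrt{1-\beta},\qquad \Gamma(\gamma)=\Big(1+\frac r2\Big)\gamma+\frac{1+r}{4}\,\theta\gamma^2 .\tag{A.2}$$

**Theorem 1.** *Fix the proportions and $\beta\in(0,1)$.*

*(i) For all $f_1,f_2$ and every region $S$ of power β, there is a rectangle $R$ of power β with $\gamma(R)\le\Gamma(\gamma(S))$. In particular, if $\theta\le3/2$, then $\mathrm{gFDR}(R)\le\frac32\,\mathrm{gFDR}(S)$.*

*(ii) Let $0<\gamma\le\min(\pi_{01},\pi_{10})/\pi_{11}$ and $\eta>0$. There are $f_1,f_2$ for which an oracle region has power β and odds γ, while every rectangle of power at least β has odds at least $\Gamma(\gamma)-\eta$.*

Taking $(\pi_{00},\pi_{10},\pi_{01},\pi_{11})\propto(\theta\gamma^2,\gamma,\gamma,1)$ shows that Γ is the exact worst case for every triple $(\beta,\gamma,\theta)$. Letting $\beta,\gamma\to0$ shows that 3/2 cannot be lowered for any θ.

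Thus no choice of densities gives the oracle a large advantage in FDR unless θγ is large, which requires the two effects to be strongly enriched for each other. Both scenarios in Appendix B of [5] have $\theta=1$, and the six configurations in Appendix A of [5] have $\theta\le17$. Table 1 evaluates the bound.

Table 1: The worst-case gFDR needed by a rectangle to match an oracle with gFDR 0.05 and power β.

| | β = 0.2 | β = 0.5 | β = 0.8 |
|---|---|---|---|
| θ = 1 | 0.072 | 0.068 | 0.061 |
| θ = 17 | 0.090 | 0.084 | 0.075 |
| θ = 100 | 0.172 | 0.159 | 0.141 |

### B.2 Any number of links

Suppose that a discovery requires $K\ge2$ non-null links, as in serial mediation or replication across K studies. Let $\pi_I>0$ be the probability that exactly the links in $I\subset\{1,\dots,K\}$ are null, and let
$$f(p)=\sum_I\pi_I\prod_{k\notin I}f_k(p^{(k)}),\tag{A.3}$$
with every $f_k$ non-increasing. Rectangles are now boxes $\prod_k[0,t_k]$.

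Put $c_k=\pi_{\{k\}}/\pi_\emptyset$, and let θ be the smallest number such that
$$\pi_I/\pi_\emptyset\le\theta^{|I|-1}\prod_{k\in I}c_k\quad\text{whenever }|I|\ge2.$$
This agrees with (A.2) for $K=2$. It gives $\theta=1$ when the link indicators are independent.

**Theorem 2.** *Fix K, the proportions and $\beta\in(0,1)$. Let*
$$M=\min\{\log(e/\beta),\,K/\log K\},\qquad C=\log M+5 .$$

*(i) For all $f_1,\dots,f_K$ and every region $S$ of power β, there is a box $R$ of power β with $\gamma(R)\le\{e^{\theta C\gamma(S)}-1\}/\theta$. If $\theta\le1$, then*
$$\mathrm{gFDR}(R)\le(\log M+5)\,\mathrm{gFDR}(S).$$

*(ii) There are $f_1,\dots,f_K$ and a region $S$ of power β such that every box $R$ of power at least β satisfies*
$$\mathrm{gFDR}(R)\ge(\log M-1)\,\mathrm{gFDR}(S).$$

For independent links, the worst factor over all K is therefore $\log\log(e/\beta)+O(1)$. The worst factor over all β is $\log K-\log\log K+O(1)$.

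### B.3 A data-driven rectangle

The rectangle in Theorem 1 depends on the model, but its performance can be approached without estimating a density. Suppose that J hypotheses are drawn independently from (A.1). For $t\in[0,1/2]^2$, let $N(t)$ be the fraction falling in $R_t$, and set
$$T(t)=\frac1J\sum_{j=1}^J\prod_{k=1}^2\big\{\mathbb I(p_{kj}\le t_k)-\mathbb I(p_{kj}>1-t_k)\big\}.$$
Then $J(N-T)$ is the reflection estimate of the number of false discoveries from [5]. A related estimate is used for cubes in [9].

Given $\alpha,\delta\in(0,1)$, put $\varepsilon_J=C_0\sqrt{\log(2/\delta)/J}$. Choose $\hat t$ to maximize $T(t)$ subject to $T(t)\ge(1-\alpha)N(t)+2\varepsilon_J$, and reject in $R_{\hat t}$. Reject nothing if no $t$ is feasible.

**Proposition 1.** *For a sufficiently large absolute constant $C_0$, both of the following hold with probability at least $1-\delta$.*

*(i) The false discovery proportion is at most α.*

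*(ii) Suppose that $f_1,f_2$ vanish on $(1/2,1]$, and that some region has power $\beta\in(0,1)$ and odds γ with*
$$\frac{\Gamma(\gamma)}{1+\Gamma(\gamma)}\le\alpha-\frac{4\varepsilon_J}{\pi_{11}\beta}.$$
*Then at least $J(\pi_{11}\beta-3\varepsilon_J)$ true discoveries are made.*

The support condition is the exact form of Assumption 2 in [5].

## C Comparison with existing methods

In this section, we show that the rankings of JS-mixture and DACT admit no bound like Theorem 1. Both use a statistic $\mathcal D$ satisfying
$$\omega\,p_{\max}\le\mathcal D(p)\le p_{\max},\tag{A.4}$$
where $p_{\max}=\max(p^{(1)},p^{(2)})$ and $\omega\in(0,1]$ depends only on the proportions. For JS-mixture, $\omega=1$. For DACT, ω is the smaller of the weights on $p^{(1)}$ and $p^{(2)}$.

**Proposition 2.** *Fix the proportions, and take $f_1=\beta^{-1}\mathbb I_{[0,\beta^2]}+1-\beta$ and $f_2=\beta^{-1}\mathbb I_{[0,\beta]}$. Some rectangle has power at least β and odds $O(\beta)$ as $\beta\to0$. Under (A.4), every region $\{\mathcal D\le z\}$ of power at least β has odds at least $\omega^2\pi_{01}/(6\pi_{11})$.*

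Both rankings can therefore lose an unbounded factor, even when $\theta=1$. In that case, tuning the single number $w$ reduces the factor to at most 3/2.

## D Discussions on the level relaxation and assumptions

### D.1 Level relaxation

Theorem 1 holds the power fixed and relaxes the FDR. With no relaxation, the worst-case power of rectangles is of the order of the square of the oracle's power.

**Proposition 3.** *Fix the proportions in (A.1) and $\beta\in(0,1)$.*

*(i) For every region $S$ of power β, some rectangle has power $(1-r)^2\ge\beta^2/4$ and gFDR at most $\mathrm{gFDR}(S)$.*

*(ii) For every $\eta>0$, there are $f_1,f_2$ and a region $S$ of power at least β such that every rectangle with gFDR at most $\mathrm{gFDR}(S)$ has power at most $\beta^2+\eta$.*

A large power gap at one nominal level is thus compatible with a small gap in level at equal power.

### D.2 Discussion on the assumptions

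Our criterion is gFDR, under which the oracle of [5] is optimal. We do not compare against compound rules that optimize power subject to the expected false discovery proportion.

The proofs use the product form of (A.1) and (A.3). The p-values must be independent given the link states, and a non-null link must have the same density whatever the other states are. No smoothness or boundedness is needed.

We have not determined the additive constant in Theorem 2, or closed the gap of at most a factor 4 in Proposition 3.

## E Proofs

We write $|\cdot|$ for Lebesgue measure and $\bar X(s)=s^{-1}\int_0^sX$. Several classical devices appear below: the variational formula for tail averages [11], Hardy–Littlewood–Pólya majorization, Chernoff's bound, and Shapley–Folkman rounding of a Lagrangian relaxation.

### E.1 Proof of Theorem 1

#### E.1.1 Quantile coordinates

In model (A.3), define
$$X_k(s)=\frac{c_k}{f_k(F_k^{-1}(s))},\qquad \Omega(s_1,\dots,s_K)=\sum_{I\ne\emptyset}\frac{\pi_I}{\pi_\emptyset}\prod_{k\in I}\frac{X_k(s_k)}{c_k}.$$

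**Lemma 1.** *(i) Each $X_k$ is positive, non-decreasing and integrable. Restricted to the support of $\prod_kf_k$, the map $s_k=F_k(p^{(k)})$ sends a region $S$ of power β to a set of volume β, and sends boxes to boxes. The mean of Ω over this set is at most $\gamma(S)$, with equality if $S$ lies in that support.*

*(ii) Every positive non-decreasing $X_k$ with $\int_0^1X_k\le c_k$ arises from some non-increasing density $f_k$.*

*Proof of Lemma 1.* Under the alternative, the $s_k$ are independent and uniform. On the support, Ω is the null part of $f$ divided by the non-null part. Points outside the support add only null mass. Also $\int_0^sX_k=c_kF_k^{-1}(s)\le c_k$.

Conversely, $s\mapsto c_k^{-1}\int_0^sX_k$ is convex, strictly increasing and at most 1. Its inverse, extended by the value 1, is the required concave distribution function. □

For $K=2$, we have $c_1=\pi_{01}/\pi_{11}$ and $c_2=\pi_{10}/\pi_{11}$. Writing $X=X_1$ and $Y=X_2$ gives $\Omega=X+Y+\theta XY$. The rectangle $[0,s]\times[0,t]$ in these coordinates has power $st$ and odds
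$$G(s,t)=\bar X(s)+\bar Y(t)+\theta\bar X(s)\bar Y(t).$$

#### E.1.2 The two-rectangle inequality

**Lemma 2.** *Let $X,Y\ge0$ be non-decreasing and integrable on $(0,1)$. Let $S\subset[0,1]^2$ have area $\beta\in(0,1)$, and put $g=\beta^{-1}\int_S\{X(s)+Y(t)\}\,ds\,dt$. Then*
$$\min_{\beta\le s\le1}G(s,\beta/s)\le\Gamma(g).$$

*Proof of Lemma 2.* Both sides are continuous under $L^1$ perturbations of $X$ and $Y$. We may therefore assume that $X,Y$ are continuous increasing bijections from $[0,1]$ onto a common interval $[0,h_1]$.

For a level $h>0$, put
$$s^+=X^{-1}(h),\quad t^+=Y^{-1}(h),\quad s^-=\beta/t^+,\quad t^-=\beta/s^+ .$$
Restrict to $h\in[h_0,h_1]$, where $h_0$ is defined by $s^+t^+=\beta$. The two rectangles $[0,s^+]\times[0,t^-]$ and $[0,s^-]\times[0,t^+]$ have area β. Write
$$a=\bar X(s^-),\quad u=\bar X(s^+),\quad b=\bar Y(t^-),\quad v=\bar Y(t^+),\quad m=\frac{s^-}{s^+}=\frac{t^-}{t^+}\in[\beta,1].$$
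Then $0<a\le u$ and $0<b\le v$. Choose the largest $h$ for which
$$(u-a)(v-b)\le(1-\beta)ab.\tag{A.5}$$
It exists by continuity, since the left side vanishes at $h_0$. We claim that
$$a+b\le g.\tag{A.6}$$

The lemma follows from this claim. Indeed, the odds of the two rectangles are
$$a+b+\theta ab+(u-a)(1+\theta b)\quad\text{and}\quad a+b+\theta ab+(v-b)(1+\theta a).$$
By (A.5), (A.6) and the arithmetic–geometric mean inequality, the smaller is at most
$$a+b+\theta ab+r\sqrt{ab(1+\theta a)(1+\theta b)}\le g+\frac{\theta g^2}4+\frac{rg}2\Big(1+\frac{\theta g}2\Big)=\Gamma(g).$$

It remains to prove (A.6). If $h=h_1$, then $s^-=t^-=\beta$. Sections of $S$ have length at most 1, so $\int_SX\ge\int_0^\beta X=\beta a$, and likewise $\int_SY\ge\beta b$. This gives (A.6).

Assume now that $h<h_1$, so that **equality holds in (A.5)**. Let $\mathcal B=[0,s^+]\times[0,t^+]$. Since $X+Y>h$ outside $\mathcal B$, every $\ell\le h$ satisfies
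$$g\ge\ell-\beta^{-1}\int_{\mathcal B}(\ell-X-Y)_+ .\tag{A.7}$$
Put $x=X(s^-)$ and $y=Y(t^-)$, both at most $h$, and define
$$\Phi(s)=(1-X(s)/x)_+,\quad \Psi(t)=(1-Y(t)/y)_+,\quad \phi=1-a/x,\quad \psi=1-b/y .$$
Then $\int\Phi=s^-\phi$ and $\int\Psi=t^-\psi$. On $\mathcal B$,
$$x(1-\Phi)\le X\le h(1-\Phi),\qquad y(1-\Psi)\le Y\le h(1-\Psi).\tag{A.8}$$

**Case 1** $x+y\le h$. Take $\ell=x+y$ in (A.7). The integrand is at most $x\Phi+y\Psi$, whose integral over $\mathcal B$ is $\beta(x-a)+\beta(y-b)$. Hence $g\ge a+b$.

**Case 2** $x+y>h$. On $\mathcal B$ we have
$$(h-X-Y)_+\le\Psi(h-X)+\Phi(h-Y)-h\Phi\Psi.\tag{A.9}$$
The right side is nonnegative because $h-X\ge h\Phi$ and $Y\le h$. By (A.8), its excess over $h-X-Y$ is
$$X(1-\Psi)+Y(1-\Phi)-h(1-\Phi)(1-\Psi)\ge(x+y-h)(1-\Phi)(1-\Psi)\ge0.$$

The right side of (A.9) integrates to $\beta\{\psi(h-u)+\phi(h-v)-hm\phi\psi\}$. Thus (A.7) with $\ell=h$ gives
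$$g\ge h\Delta+\psi u+\phi v,\qquad \Delta=1-\phi-\psi+m\phi\psi .$$
Set $d_1=a-\psi u$ and $d_2=b-\phi v$. It suffices to show that $d_1+d_2\le h\Delta$.

Averaging (A.8) gives $u\ge x(1-m\phi)$. Together with $a=x(1-\phi)$, this yields $d_1\le x\Delta$. Similarly, $d_2\le y\Delta$. If $\Delta\le0$, then $d_1+d_2\le(x+y)\Delta\le h\Delta$. If $\Delta>0$ and one $d_i$ is nonpositive, then $d_1+d_2\le\max(x,y)\Delta\le h\Delta$.

Finally, suppose that $d_1,d_2>0$. Then $A=a/u>\psi$ and $B=b/v>\phi$. Equality in (A.5) reads $1-A-B+\beta AB=0$. Since $m\ge\beta$,
$$\Delta_0:=1-A-B+mAB\ge0,\qquad (1-mA)(1-mB)=1-m+m\Delta_0\ge1-m .$$
Because $X\le h$ on $[s^-,s^+]$, we have $u\le ma+(1-m)h$. Therefore
$$u\le\frac{(1-m)h}{1-mA}\le h(1-mB).$$
Averaging (A.8) also gives $v\le h(1-m\psi)$. Consequently,
$$\begin{aligned}d_1+d_2&=u(A-\psi)+v(B-\phi)\\&\le h\{(1-mB)(A-\psi)+(1-m\psi)(B-\phi)\}=h(\Delta-\Delta_0)\le h\Delta .\end{aligned}$$
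This proves (A.6). □

#### E.1.3 Proof of Theorem 1

*Part (i).* By Lemma 1, the image of $S$ has $g\le\gamma(S)$. Lemma 2 then gives the first claim.

For the second, write $\gamma=\gamma(S)$. If $\gamma\ge2$, then $\frac32\mathrm{gFDR}(S)\ge1$ and there is nothing to prove. If $\gamma<2$ and $\theta\le3/2$, then
$$\Gamma(\gamma)\le\tfrac32\gamma(1+\gamma/2)\le\frac{3\gamma/2}{1-\gamma/2}.$$
The last expression is the odds of the probability $\frac32\mathrm{gFDR}(S)$.

*Part (ii).* Let $S$ be the complement of $(1-r,1]^2$ in quantile coordinates, so that $|S|=\beta$. First take
$$X=Y=q\,\mathbb I_{(1-r,1]},\qquad q=\frac{(1+r)\gamma}{2r}.$$
The mean of Ω over $S$ is $2qr(1-r)/\beta=\gamma$.

If $st=\beta$, then $s,t\ge\beta>1-r$. Hence $\bar X(s)=q\{1-(1-r)/s\}$, and likewise for $\bar Y(t)$. With $st$ fixed, both $\bar X+\bar Y$ and $\bar X\bar Y$ are decreasing functions of $1/s+1/t$. They are therefore smallest at $(s,t)=(1,\beta)$. There $\bar X=(1+r)\gamma/2$ and $\bar Y=\gamma/2$, so $G=\Gamma(\gamma)$. Enlarging a rectangle cannot decrease $G$.

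To obtain densities, replace $X,Y$ by $\rho(X+\varepsilon),\rho(Y+\varepsilon)$, choosing ρ to keep the mean of Ω over $S$ equal to γ. As $\varepsilon\downarrow0$, we have $\rho\to1$ and $G$ converges uniformly. Since $qr<\gamma\le\min(c_1,c_2)$, Lemma 1(ii) applies for small ε. The set $S$ is a sublevel set of Ω, so it corresponds to an oracle region. □

### E.2 Proof of Theorem 2

Work in quantile coordinates, and put $Z=\sum_kX_k(s_k)$. Call $\sum_k\bar X_k(\sigma_k)$ the *cost* of the box $\prod_k[0,\sigma_k]$. For $z\in(0,1)$, let $Q(z)$ be the least cost of a box of volume at least $z$. It is attained at volume exactly $z$. Let
$$\lambda(z)=\min\{\ell:|\{Z\le\ell\}|\ge z\}>0.$$
We will use the following elementary bound. If $\sigma\le\sigma'$ and $X_k\le\ell$ on $(0,\sigma')$, then
$$\bar X_k(\sigma')-\bar X_k(\sigma)\le\ell(1-\sigma/\sigma')\le\ell\log(\sigma'/\sigma).\tag{A.10}$$

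**Lemma 3.** *For every $\kappa>1$, we have $Q(z)\le(1+\min\{D_1(z),D_2\})\lambda(z)$, where*
$$D_1(z)=\frac{\kappa+e^{-\kappa}\log(1/z)}{1-e^{-\kappa}},\qquad D_2=\kappa+\frac{Ke^{-\kappa}}{\kappa-1}.$$

*Proof of Lemma 3.* Rescale the $X_k$ so that $\lambda(z)=1$, and let $w_k=|\{X_k\le1\}|$. The box $\prod_k[0,w_k]$ contains $\{Z\le1\}$, so its volume is at least $z$. For $\mu\ge1$, define
$$L_k=\max_{0<\sigma\le w_k}\{\log\sigma-\mu\bar X_k(\sigma)\}\le0 .$$
The maximizers lie in $[w_ke^{-\mu},w_k]$. Call a box *μ-optimal* if each of its sides is a maximizer. We first bound the cost of small μ-optimal boxes, and then round.

Let $W_k(s)=(1+\log s-L_k)\mathbb I(s>e^{L_k})$. On $(0,w_k]$, it satisfies $\bar W_k(\sigma)=(\log\sigma-L_k)_+\le\mu\bar X_k(\sigma)$. As $X_k$ is non-decreasing, for every $y\ge0$,
$$\int_0^{w_k}(y-\mu X_k)_+=\sup_{0<\sigma\le w_k}\sigma\{y-\mu\bar X_k(\sigma)\}\le\int_0^1(y-W_k)_+ .$$
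Multiplying by $\kappa^2e^{-\kappa y}$ and integrating over $y\ge0$ gives
$$\int_0^{w_k}e^{-\kappa\mu X_k}\le\int_0^1e^{-\kappa W_k}=e^{L_k}\Big(1+e^{-\kappa}\int_1^{e^{-L_k}}y^{-\kappa}dy\Big).$$
The last integral is at most $\min\{-L_k,1/(\kappa-1)\}$. Moreover,
$$z\le|\{Z\le1\}|\le e^{\kappa\mu}\prod_k\int_0^{w_k}e^{-\kappa\mu X_k}.$$
Taking logarithms and writing $d=\log z-\sum_kL_k$, we obtain
$$d\le\kappa\mu+e^{-\kappa}\min\{d+\log(1/z),\,K/(\kappa-1)\}.$$
Since $\mu\ge1$, this implies $d\le\mu\min\{D_1(z),D_2\}$. A μ-optimal box of volume $V$ has cost $(\log V-\sum_kL_k)/\mu$. Thus every μ-optimal box of volume at most $z$ has
$$\text{cost}\le\min\{D_1(z),D_2\}.\tag{A.11}$$

Let $\mathcal M_+$ be the set of $\mu\ge1$ admitting a μ-optimal box of volume at least $z$. Define $\mathcal M_-$ in the same way with volume at most $z$. These sets cover $[1,\infty)$, and they are closed by compactness. By (A.10), the box $\prod_k[0,w_k]$ is 1-optimal, so $1\in\mathcal M_+$.

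**Case 1** $\mathcal M_-$ is empty. Fix a box of positive volume $V_0$ whose upper corner lies in $\{Z\le1\}$. Its cost is at most 1. Comparing Lagrangian values shows that every μ-optimal box has cost at most $1+\mu^{-1}\log(1/V_0)$. Letting $\mu\to\infty$ gives $Q(z)\le1$.

**Case 2** $\mathcal M_-$ is nonempty. By connectedness, some μ belongs to both sets. Change a μ-optimal box of volume at most $z$ into one of volume at least $z$, one side at a time. Every intermediate box is μ-optimal. Some step goes from volume at most $z$ to volume at least $z$. It raises the cost by at most 1, because $0\le\bar X_k\le1$ on $(0,w_k]$. Now apply (A.11). □

*Proof of Theorem 2(i).* Let $z<z'<1$. Start with a least-cost box of volume $z$, and enlarge its sides $\sigma_k$ continuously towards $\max(\sigma_k,|\{X_k\le\lambda(z')\}|)$. The volume reaches $z'$ along the way. By (A.10),
$$Q(z')\le Q(z)+\lambda(z')\log(z'/z).$$
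Summing over finer and finer partitions of $[z,\beta]$ yields
$$Q(\beta)\le Q(z)+\int_z^\beta\lambda(y)\,\frac{dy}y.\tag{A.12}$$

Put $g_0=\beta^{-1}\int_0^\beta\lambda$. This is the least mean of $Z$ over a set of volume β. Since $Z\le\Omega$, Lemma 1 gives $g_0\le\gamma(S)$.

Average (A.12) over $z\in(0,\beta)$. The integral term averages to $g_0$. For the term $Q(z)$, use Lemma 3. Because $D_1$ decreases and λ increases, Chebyshev's integral inequality bounds the mean of $D_1\lambda$ by the product of the means. The mean of $\log(1/z)$ is $n=\log(e/\beta)$. Therefore
$$Q(\beta)\le\Big(2+\kappa+\min\Big\{\frac{\kappa+n}{e^\kappa-1},\frac{Ke^{-\kappa}}{\kappa-1}\Big\}\Big)g_0 .$$

Take $\kappa=1+\log M>1$. If $M=n$, the first term in the minimum is at most $2n/(en-1)<2$. If $M=K/\log K$, the second equals $\log K/\{e(\log K-\log\log K)\}\le1/(e-1)$. Hence $Q(\beta)\le C\gamma(S)$.

By the definition of θ, the least-cost box $R$ satisfies
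$$\gamma(R)\le\theta^{-1}\Big\{\prod_k\big(1+\theta\bar X_k(\sigma_k)\big)-1\Big\}\le\theta^{-1}\big\{e^{\theta C\gamma(S)}-1\big\}.$$
If $\theta\le1$, this gives $\mathrm{gFDR}(R)\le1-e^{-C\gamma(S)}$. Write $\alpha=\mathrm{gFDR}(S)$; we may assume that $C\alpha<1$. Since $C\ge2$,
$$C\gamma(S)=\sum_{j\ge1}C\alpha^j\le\sum_{j\ge1}\frac{(C\alpha)^j}j=-\log(1-C\alpha).$$
Thus $\mathrm{gFDR}(R)\le C\alpha$. □

*Proof of Theorem 2(ii).* The claim is trivial if $M\le e$. Otherwise put $\tau=M/K$, and define $x>0$ by $x^K(1+M)=\beta$. Then
$$\{(1+\tau)x\}^K\le\frac{e^M\beta}{1+M}\le\frac e{1+M}<1.$$
Let $S$ consist of the points of $[0,(1+\tau)x]^K$ with at most one coordinate above $x$. Its volume is $x^K(1+K\tau)=\beta$.

Let $W(s)=\{1+\log(s/x)\}\mathbb I(s>x)$, so that $\bar W(\sigma)=(\log(\sigma/x))_+$. The mean of $\sum_kW(s_k)$ over any box of volume at least β is at least $\log(\beta/x^K)=\log(1+M)$. Its mean over $S$ is
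$$\frac{K(1+\tau)\log(1+\tau)}{1+M}\le\frac{K(\tau+\tau^2/2)}{1+M}<1+\frac\tau2 .$$
Since $\tau\le1/\log K$ and $M\le K^2$, the ratio of the two means is strictly greater than $(1-\tau/2)\log M\ge\log M-1$.

Apply Lemma 1(ii) to $X_k=\varepsilon(W+\varepsilon)$. As $W$ is bounded, $\Omega=\varepsilon\sum_kW(s_k)+O(\varepsilon^2)$ uniformly. For small ε, the same lower bound therefore holds for the ratio of the gFDRs. □

### E.3 Proof of Proposition 1

We use the inequality of Kiefer and Wolfowitz [8]. In each dimension there are constants $b_1,b_2>0$ such that the empirical distribution function $F_J$ of J independent draws from any $F$ satisfies
$$\mathbb P\big(\sqrt J\sup|F_J-F|>z\big)\le b_1e^{-b_2z^2}\quad\text{for all }z>0.$$
Apply it in dimension three, to the two p-values and the null indicator.

Let $N_{11}(t)$ be the fraction of hypotheses that are non-null and lie in $R_t$. Each of $N,N_{11},T$ is a signed sum of at most nine values of $F_J$. With probability at least $1-\delta$, all three are therefore within $\varepsilon_J$ of their means, uniformly in $t$. We work on this event.

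Each null component contributes zero to $\mathbb ET(t)$, so
$$\mathbb ET(t)=\pi_{11}\prod_{k=1}^2\{F_k(t_k)-1+F_k(1-t_k)\}.$$
Since $f_k$ is non-increasing, the $k$th factor lies in $[0,F_k(t_k)]$. Hence $\mathbb ET\le\mathbb EN_{11}$, and
$$N_{11}(\hat t)\ge T(\hat t)-2\varepsilon_J\ge(1-\alpha)N(\hat t).$$
This proves (i).

Under the conditions of (ii), the rectangle $R_t$ from Theorem 1 lies in $[0,1/2]^2$ and has $\mathbb ET(t)=\pi_{11}\beta$. Thus
$$\mathbb ET(t)-(1-\alpha)\mathbb EN(t)=\{\alpha-\mathrm{gFDR}(R_t)\}\,\mathbb EN(t)\ge4\varepsilon_J.$$
So $t$ is feasible, and $N_{11}(\hat t)\ge T(t)-2\varepsilon_J\ge\pi_{11}\beta-3\varepsilon_J$. □

### E.4 Proof of Proposition 2

The rectangle $[0,\beta^2]\times[0,\beta]$ has power at least β and odds at most $(c_1+c_2)\beta+\theta c_1c_2\beta^2$.

For the second claim, we may take $z\le1$. By (A.4), the region $\{\mathcal D\le z\}$ contains $[0,z]^2$ and is contained in $[0,z/\omega]^2$. If $z\le\omega\beta/2$, its power is at most $(\beta+\beta/2)/2<\beta$. Hence $z>\omega\beta/2$.

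The power of the region is then at most $\beta+z/\omega\le3z/\omega$. Its probability under $H_{01}$ is at least $zF_2(z)\ge z\omega/2$. Its odds are therefore at least $c_1\omega^2/6$. □

### E.5 Proof of Proposition 3

*Part (i).* Work in quantile coordinates, and put $x=1-r\ge\beta/2$. For $(s,t)\in[0,x]^2$,
$$|S\cap((s,1]\times(t,1])|\ge(1-s)(1-t)-r^2\ge\beta(1-s/x)(1-t/x).$$
The second inequality holds at the four corners. It then holds throughout, because both sides are affine in each variable.

Thus every upper quadrant is at least as likely under the uniform law on $S$ as under the uniform law on $[0,x]^2$. Almost everywhere, $\Omega=X+Y+\theta XY$ is a nonnegative mixture of indicators of such quadrants. Hence $G(x,x)\le\gamma(S)$.

*Part (ii).* Fix $0<q<c_2$. For small ε, Lemma 1(ii) allows
$$X=\varepsilon^2+\sqrt\varepsilon\,\mathbb I_{(\beta,1]},\qquad Y=\varepsilon^2+q\,\mathbb I_{(\varepsilon,1]}.$$
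Let $S$ be the complement of $(\beta,1]\times(\varepsilon,1]$. Its power is $\beta+(1-\beta)\varepsilon$, and its odds are $q-q\varepsilon/\beta+O(\varepsilon^{3/2})$. Every rectangle satisfies
$$G(s,t)\ge\sqrt\varepsilon\,(1-\beta/s)_++q-q\varepsilon/t .$$
Consequently $G(s,t)\le\gamma(S)$ forces $t\le\beta+o(1)$. If also $t\ge\beta^2$, it forces $s\le\beta+o(1)$. In either case, $st\le\beta^2+o(1)$, uniformly as $\varepsilon\to0$. □
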